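\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}{\widetilde{n}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Elementary Proof of the Statistical Optimality of\\
Deep Barycentric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal transport (OT) map can be estimated by fitting a Lipschitz deep
neural network (DNN) to the barycenters of the empirical OT plan. Kim, Kong,
and Kim proved that this method, called BROT, is minimax optimal up to
logarithmic factors. However, their proof imports the two estimates that
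produce the rate: the error of the empirical plan and the Wasserstein error of
an empirical measure. We give a short proof that establishes both. Pulling the
target sample back through the true map reduces the first estimate to the
second by Taylor's formula. The second follows from one tangent-plane
inequality and a dilation of the cube. From OT theory we use only Brenier's
theorem and the fact that $W_2$ is a metric. The argument treats all dimensions
at once, needs only a lower bound on the source density, and gives a bound one
logarithmic factor smaller than the one originally stated.
\end{abstract}

\section{Introduction}

The optimal transport (OT) map moves one distribution onto another at the least
quadratic cost. When the distributions are known only through samples, a linear
program couples the observed points, and the coupling must then be turned into
a map on the whole domain. BROT, proposed by Kim, Kong, and Kim \cite{KKK},
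does this by least-squares regression over a class of Lipschitz deep neural
networks (DNNs). Their main result \cite[Theorem~4.1]{KKK} concerns a
bi-Lipschitz OT map on $[0,1]^d$ and samples of sizes $n$ and $m$. It bounds
the squared $L^2$ risk by a constant times $\kappa_{\tn}\log\tn$, where
$\tn:=n\wedge m$ and
\[
\kappa_{\tn}:=
\begin{cases}
\tn^{-1}, & d=1,\\
\tn^{-1}\log\tn, & d=2,\\
\tn^{-2/d}, & d\ge3.
\end{cases}
\]

\paragraph{Related work.}
The proof in \cite{KKK} is the only one we know of. Its Voronoi estimates and
its approximation of smooth potentials can be deleted, because its closing
lines pass from the sample to the population by a coupling. Those lines already
give $\kappa_{\tn}$ for $d\ne2$, and $\kappa_{\tn}\log\tn$ for $d=2$. What
remains is a network construction and two quoted results, Proposition~14 and
Corollary~8 of Manole et al.\ \cite{MBNW}. They bound the error of the
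empirical plan and the Wasserstein error of the empirical measure, and they
contain the statistical difficulty.

For the plan, the shortest route we know is the two-sample stability theorem of
Balakrishnan and Manole \cite[Theorem~3]{BM}. It is proved by bounding the
growth of the semi-dual functional, with a separate lemma to handle the
perturbation of both marginals. The error of the empirical measure is the
optimal matching problem of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT}. Its
short modern proofs smooth the sample and then linearize, following \cite{AST}.
For $W_2$, the linearization comes from the Benamou--Brenier formula
\cite{Peyre} or the Hamilton--Jacobi equation \cite{Ledoux}. The linear term is
estimated with heat kernels \cite{AST,Ledoux}, Fourier series on the torus
\cite{BL,Divol}, or wavelets on the cube \cite{NWB}.

\paragraph{Our goal and approach.}
We ask: \textit{how much of this theory does the guarantee for BROT need?} We
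show that none of the tools just listed is needed. Table~\ref{tab} compares our
proof with the shortest one we could assemble from the literature.

\begin{table}[h]
\centering\small
\caption{\textbf{Ingredients of the proof.} The least-squares comparison and
the final coupling are common to both routes and are taken from \cite{KKK}.}
\label{tab}
\vskip 0.1in
\begin{tabular}{lp{0.39\linewidth}p{0.31\linewidth}}
\toprule
Step & Shortest earlier route & This paper\\
\midrule
Plan error & Two-sample semi-dual stability \cite{BM}
 & Taylor's formula, \eqref{eq:taylor}\\
Linearizing $W_2$ & Benamou--Brenier formula \cite{Peyre}
 & A tangent plane, \eqref{eq:tangent}\\
Linear term & Fourier or wavelet expansion \cite{Divol,NWB}
 & A change of variables, \eqref{eq:field}\\
Network & Product interpolant with ReQU multipliers \cite{KKK}
 & One ReLU formula, \eqref{eq:net}\\
\bottomrule
\end{tabular}
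\end{table}

The paper makes two contributions.
\begin{itemize}
\item[$\diamond$] \textbf{A short and complete proof:}
Three lemmas give the theorem. Every quantitative estimate, including the
matching bound, is proved here.
\item[$\diamond$] \textbf{A slightly stronger statement:}
The risk is $O(\kappa_{\tn})$ in every dimension, which for $d=2$ also improves
on the bound reached inside the proof of \cite{KKK}. Upper bounds on the
densities are not needed, and ReLU units suffice.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:brot} set out the background and the
estimator. Section~\ref{sec:theory} states the theorem and credits the ideas
used, and Section~\ref{sec:end} discusses its scope. The whole proof is in
Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Optimal transport plan.}
Throughout, $\Omega=[0,1]^d$ and $\|\cdot\|$ is the Euclidean norm. For
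probability measures $\nu,\mu$ on $\Omega$, let $W_2^2(\nu,\mu)$ be the minimum
of $\int\|x-y\|^2\,d\pi(x,y)$ over all couplings $\pi$ of $\nu$ and $\mu$. A
minimizer is an \textit{OT plan}. The function $W_2$ is a metric
\cite[Section~5.1]{San}.

\paragraph{Optimal transport map.}
We use Brenier's theorem \cite{Brenier} in its form for a compact convex domain
\cite[Theorem~1.17 and Section~1.3.1]{San}: if $\nu$ is absolutely continuous,
there is a convex Lipschitz function $\psi:\Omega\to\R$ such that
\begin{equation}\label{eq:brenier}
(\nabla\psi)_\#\nu=\mu,
\qquad
W_2^2(\nu,\mu)=\int\|x-\nabla\psi(x)\|^2\,d\nu(x).
\end{equation}
Here $\#$ denotes the push-forward, and $\nabla\psi$ is the \textit{OT map}
from $\nu$ to $\mu$.

The object to be estimated is the OT map $\T_0=\nabla\phi_0$ between two
distributions $P$ and $Q$ on $\Omega$. The data are i.i.d.\ samples
$X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$, and
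$P_n:=\frac1n\sum_i\delta_{X_i}$.

\section{BROT: Barycentric Regression for Optimal Transport}\label{sec:brot}

\subsection{Motivation and Idea}

BROT treats the average destination of $X_i$ under the empirical plan as a noisy
observation of $\T_0(X_i)$. To measure the noise, write $Y_j=\T_0(Z_j)$, so
that the $Z_j$ form a second sample from $P$. Adding constants to the rows and
columns of a cost matrix does not change its optimal plans, and suitable
constants make $\|X_i-Y_j\|^2$ comparable to $\|X_i-Z_j\|^2$. The noise is
therefore controlled by the cost of matching two samples from the same
distribution.

To bound that cost, we attach to each observation an explicit vector field,
which spreads its grid cell over the whole cube. Convexity bounds the matching
cost by the squared norm of the centered average of these fields, plus the
squared mesh size, up to constants. The only probabilistic step is to compute
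the variance of this average.

\subsection{Estimation Method}

We recall the estimator of \cite{KKK}.

\paragraph{Step 1: The plan and its barycenters.}
Let $\mathcal M_{nm}$ be the set of nonnegative $n\times m$ matrices with row
sums $1/n$ and column sums $1/m$. Take
\begin{equation}\label{eq:plan}
\widehat\Gamma\in\argmin_{\Gamma\in\mathcal M_{nm}}
\sum_{i,j}\Gamma_{ij}\|X_i-Y_j\|^2,
\qquad
\widetilde Y_i:=n\sum_j\widehat\Gamma_{ij}Y_j .
\end{equation}

\paragraph{Step 2: The regression.}
Given a class $\Phi$ of maps $\Omega\to\R^d$, take
\begin{equation}\label{eq:ls}
\widehat\T\in\argmin_{\T\in\Phi}
\frac1n\sum_i\|\widetilde Y_i-\T(X_i)\|^2 .
\end{equation}
Ties in either step may be broken in any measurable way. Let
$\Phi^{\mathrm{DNN}}(L,W,\Lambda)$ consist of the $\Lambda$-Lipschitz maps
$\Omega\to\R^d$ computed by a feedforward network with at most $L$ hidden
layers, at most $W$ units in each, an affine output layer, and all weights and
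biases in $[-1,1]$. Each hidden unit applies either ReLU, $t\mapsto t_+$, or
ReQU, $t\mapsto t_+^2$.

\section{Theoretical Study: Minimax Optimality}\label{sec:theory}

\begin{assumption}\label{as:p}
$P$ has a density $p\ge\gamma^{-1}$ on $\Omega$, for some $\gamma>0$.
\end{assumption}

\begin{assumption}\label{as:phi}
$\phi_0\in\mathcal C^2(\Omega)$ and
$\lambda^{-1}I_d\preceq\nabla^2\phi_0\preceq\lambda I_d$ on $\Omega$, for some
$\lambda\ge1$.
\end{assumption}

Assumption~\ref{as:phi} is the same as in \cite{KKK}. Assumption~\ref{as:p} is
weaker than its counterpart there, which bounds both densities from above and
below.

\begin{theorem}[Convergence rate of BROT]\label{thm}
Suppose that Assumptions~\ref{as:p} and~\ref{as:phi} hold. Let $\tn\ge2$ and
$K:=\lceil\tn^{1/d}\rceil$, and let
\[
L\ge2+\lceil\log_2d\rceil,\qquad
W\ge d(K+1)^{d+1},\qquad
\Lambda\ge\sqrt d\,\lambda .
\]
Then the estimator \eqref{eq:ls} with $\Phi=\Phi^{\mathrm{DNN}}(L,W,\Lambda)$
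satisfies
\[
\E\|\widehat\T-\T_0\|_{L^2(P)}^2\le c\,\kappa_{\tn},
\]
where $c$ depends only on $d,\gamma,\lambda,\Lambda$. The same holds if only
ReLU units are allowed.
\end{theorem}

The class in \cite{KKK} has depth $L_d$, width at least $C_d(K+1)^{d+1}$, and
$\Lambda=(d+1)\lambda+1$, for sufficiently large unspecified constants $L_d$
and $C_d$. Theorem~\ref{thm} thus implies \cite[Theorem~4.1]{KKK}, for all $d$
and all ratios $n/m$, and gives explicit values for these constants. For
$d\ne2$, the rate equals the minimax lower bound $\tn^{-2/d}\vee\tn^{-1}$ of
\cite{HR}. For $d=2$, it exceeds that bound by one logarithm.

\paragraph{Origin of the ideas.}
Estimates of the kind given by our three lemmas are known. What we contribute
is the shorter route to them.

In Lemma~\ref{lem:reduce}, comparing plans through a Bregman divergence is the
one-sample argument of \cite{MBNW,BM}. The pull-back through the OT map appears
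for couplings of the population measures in \cite[Lemmas~3.2 and~3.3]{CGN}.
Applying it to the sample makes a separate two-sample argument unnecessary. The
rest of that lemma follows \cite{KKK}.

Lemma~\ref{lem:match} keeps the outline of \cite{AST}, smoothing and then
linearizing. Its inequality \eqref{eq:linear} is a form of Peyre's inequality
\cite[Corollary~3]{Peyre}, which we obtain directly from convexity. The
dilation is the classical device behind potential estimates
\cite[Lemma~7.16]{GT} and Bogovskii's solution of the divergence equation
\cite{Bog}. The latter was applied to Wasserstein distances between densities
in \cite{HamK}.

The map in Lemma~\ref{lem:net} is the piecewise affine interpolant on the Kuhn
triangulation. It was used for ReLU networks in \cite{Yar} and, with control of
the Lipschitz constant, in \cite{HonK}. Its description by rounding with a
common threshold is that of the Lov\'asz extension \cite{Lov}.

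\section{Conclusion and Discussion}\label{sec:end}

The guarantee for BROT follows from a deterministic inequality, the variance of
an average of independent vector fields, and grid interpolation. The three
regimes $d=1$, $d=2$, and $d\ge3$ arise only at the end, from the integral
$\int_0^1(r\vee h)^{1-d}\,dr$.

As in \cite{KKK}, the theorem concerns the exact minimizer over a
Lipschitz-constrained class, with a plan computed from the full samples. It
does not cover the Jacobian penalty or the chunked plans used in their
experiments. We also do not decide whether the remaining logarithm for $d=2$ is
necessary for this estimator.

\appendix
\section{Theoretical Studies}\label{app}

\subsection{Notations, Definitions, and Assumptions}

Assumptions~\ref{as:p} and~\ref{as:phi} are in force, $K\ge2$ is an integer,
and $h:=1/K$.

By Assumption~\ref{as:phi}, $\T_0$ is $\lambda$-Lipschitz and injective, so it
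is a homeomorphism of $\Omega$ onto its image. Since $P$ has full support, this
image is the support of $Q=(\T_0)_\#P$. In particular,
$\T_0(\Omega)\subseteq\Omega$. The points $Z_j:=\T_0^{-1}(Y_j)$ are thus
defined almost surely and are i.i.d.\ with law $P$. Put
$P'_m:=\frac1m\sum_j\delta_{Z_j}$.

We write $\|\cdot\|_n$ for the norm of $L^2(P_n)$. The $X_i$ are almost surely
distinct, and we regard $\widetilde Y$ as the function
$X_i\mapsto\widetilde Y_i$.

\subsection{Proofs}

\paragraph{Technical Lemmas.}

\begin{lemma}[Reduction to matching]\label{lem:reduce}
Let $\Phi$ be any class of $\Lambda$-Lipschitz maps, and let $\widehat\T$
satisfy \eqref{eq:ls}. For every $\bar\T\in\Phi$,
\[
\|\widehat\T-\T_0\|_{L^2(P)}
\le\|\bar\T-\T_0\|_n+2\lambda^2W_2(P_n,P'_m)+(\Lambda+\lambda)W_2(P_n,P).
\]
\end{lemma}

\begin{proof}
Set $D_{ij}:=\phi_0(X_i)-\phi_0(Z_j)-\langle Y_j,X_i-Z_j\rangle$. Since
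$Y_j=\nabla\phi_0(Z_j)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac1{2\lambda}\|X_i-Z_j\|^2\le D_{ij}\le\frac\lambda2\|X_i-Z_j\|^2 .
\end{equation}
Both $D_{ij}$ and $\frac12\|X_i-Y_j\|^2$ equal $-\langle X_i,Y_j\rangle$ plus a
term depending only on $i$ and a term depending only on $j$. Hence
$\widehat\Gamma$ also minimizes $\sum_{i,j}\Gamma_{ij}D_{ij}$ over
$\mathcal M_{nm}$. By Jensen's inequality in each row, the Lipschitz bound on
$\T_0$, and \eqref{eq:taylor},
\[
\|\widetilde Y-\T_0\|_n^2
\le\sum_{i,j}\widehat\Gamma_{ij}\|\T_0(Z_j)-\T_0(X_i)\|^2
\le2\lambda^3\min_{\Gamma\in\mathcal M_{nm}}\sum_{i,j}\Gamma_{ij}D_{ij}
\le\lambda^4W_2^2(P_n,P'_m).
\]
Let $g:=\widehat\T-\T_0$. Since
$\|\widehat\T-\widetilde Y\|_n\le\|\bar\T-\widetilde Y\|_n$, the triangle
inequality gives
\[
\|g\|_n\le\|\bar\T-\T_0\|_n+2\|\widetilde Y-\T_0\|_n .
\]
Finally, $\|g(x)\|\le\|g(x')\|+(\Lambda+\lambda)\|x-x'\|$. Taking $L^2$ norms
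under an OT plan between $P$ and $P_n$ gives
$\|g\|_{L^2(P)}\le\|g\|_n+(\Lambda+\lambda)W_2(P_n,P)$.
\end{proof}

\begin{lemma}[Matching bound]\label{lem:match}
With $R_h:=\int_0^1(r\vee h)^{1-d}\,dr$, we have
\[
\E W_2^2(P_n,P)\le8d\Bigl(h^2+\frac{2^d\gamma R_h}{n}\Bigr).
\]
\end{lemma}

\begin{proof}
Partition $\Omega$ into $K^d$ cubic cells of side $h$, assigning common faces
arbitrarily. Let $\nu$ and $\mu$ be uniform on each cell $C$, with masses
$P(C)$ and $P_n(C)$ respectively, and put $w:=W_2(\nu,\mu)$. The density of
$\nu$ is at least $\gamma^{-1}$. Moving mass within cells shows that
\begin{equation}\label{eq:hist}
W_2(P_n,P)\le w+2\sqrt d\,h .
\end{equation}

\textit{Convexity.}
Take $\psi$ as in \eqref{eq:brenier}, and put $S:=\nabla\psi$ and
$f(x):=\frac12\|x\|^2-\psi(x)$. Then $f$ is Lipschitz and $\nabla f(x)=x-S(x)$
almost everywhere, so $\|\nabla f\|_{L^2(\Omega)}^2\le\gamma w^2$. For almost
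every $x$, the tangent-plane inequality
$\psi(S(x))\ge\psi(x)+\langle S(x),S(x)-x\rangle$ holds and rearranges to
\[
\tfrac12\|x-S(x)\|^2\le f(x)-f(S(x)).
\]
Write $f_A$ for the Lebesgue average of $f$ over a set $A$. Integrating against
$\nu$ gives
\begin{equation}\label{eq:tangent}
\tfrac12w^2\le\int f\,d\nu-\int f\,d\mu
=\sum_C\bigl(P_n(C)-P(C)\bigr)(f_\Omega-f_C),
\end{equation}
where $f_\Omega$ could be inserted because the coefficients sum to zero.

\textit{Dilation.}
Up to its boundary, a cell $C$ equals $(1-h)a+h\Omega$ for some $a\in\Omega$.
The cubes $C_t:=(1-t)a+t\Omega\subseteq\Omega$ grow from $C$ at $t=h$ to
$\Omega$ at $t=1$. The average $f_{C_t}=\int_\Omega f(a+t(u-a))\,du$ is
Lipschitz in $t$. Differentiating under the integral, by dominated convergence,
and substituting $y=a+t(u-a)$, we get
\[
\frac{d}{dt}f_{C_t}=t^{-d-1}\int_{C_t}\langle\nabla f(y),y-a\rangle\,dy .
\]
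Integration over $t\in[h,1]$ yields
\begin{equation}\label{eq:field}
f_\Omega-f_C=\int_\Omega\langle\nabla f,V_C\rangle\,dy,
\qquad
V_C(y):=(y-a)\int_h^1t^{-d-1}\mathbf 1\{y\in C_t\}\,dt .
\end{equation}
The field $V_C$ depends neither on $f$ nor on the data. If $y\in C_t$, then
$r:=\|y-a\|_\infty\le t$. Therefore
$\|V_C(y)\|\le\sqrt d\,r\cdot d^{-1}(r\vee h)^{-d}\le(r\vee h)^{1-d}$. Since
the $\ell^\infty$ ball of radius $r$ has volume $(2r)^d$,
\begin{equation}\label{eq:energy}
\|V_C\|_{L^2(\Omega)}^2
\le d\,2^d\int_0^1(r\vee h)^{2-2d}\,r^{d-1}\,dr\le d\,2^dR_h .
\end{equation}

\textit{Variance.}
Let $V:=\sum_C(P_n(C)-P(C))V_C$. By \eqref{eq:tangent}, \eqref{eq:field}, and
the Cauchy--Schwarz inequality,
$\frac12w^2\le\sqrt\gamma\,w\,\|V\|_{L^2(\Omega)}$, so
\begin{equation}\label{eq:linear}
w^2\le4\gamma\|V\|_{L^2(\Omega)}^2 .
\end{equation}
If $C(x)$ denotes the cell containing $x$, then
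$V=\frac1n\sum_i(V_{C(X_i)}-\E V_{C(X_i)})$ is an average of independent
centered fields. Hence $\E\|V\|_{L^2(\Omega)}^2\le d\,2^dR_h/n$ by
\eqref{eq:energy}. Together with \eqref{eq:hist} and \eqref{eq:linear}, this
proves the lemma.
\end{proof}

\begin{lemma}[ReLU interpolant]\label{lem:net}
There is a ReLU network $\bar\T$ with $2+\lceil\log_2d\rceil$ hidden layers,
width at most $d(K+1)^{d+1}$, and parameters in $[-1,1]$, such that on $\Omega$
\[
\|\bar\T(x)-\T_0(x)\|\le\sqrt d\,\lambda h,
\qquad
\Lip(\bar\T)\le\sqrt d\,\lambda .
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[0,h)$. Round $x\in\Omega$ to the grid
$G:=\{0,h,\dots,1\}^d$ by $\rho(x)_s:=h\lfloor(x_s+U)/h\rfloor$, using the same
$U$ for every coordinate $s$, and define $\bar\T(x):=\E_U\T_0(\rho(x))$. The
error bound follows from $|\rho(x)_s-x_s|\le h$. Moreover, $\rho(x)_s$ is
nondecreasing in $x_s$ and has mean $x_s$, so
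$\E_U|\rho(x)_s-\rho(x')_s|=|x_s-x'_s|$. Thus
\[
\|\bar\T(x)-\bar\T(x')\|
\le\lambda\,\E_U\|\rho(x)-\rho(x')\|_1
=\lambda\|x-x'\|_1\le\sqrt d\,\lambda\|x-x'\| .
\]
For $z\in G$, we have $\rho(x)=z$ exactly when
$\max_s(z_s-x_s)_+\le U<h-\max_s(x_s-z_s)_+$. Consequently,
\begin{equation}\label{eq:net}
\bar\T(x)=K\sum_{z\in G}\T_0(z)
\Bigl(h-\max_s(x_s-z_s)_+-\max_s(z_s-x_s)_+\Bigr)_+ .
\end{equation}

This formula describes the network. For each $z$, the first layer computes the
$2d$ numbers $(\pm(x_s-z_s))_+$. The next $\lceil\log_2d\rceil$ layers form the
two maxima pairwise, using $u\vee v=(u-v)_++v_+$ for $u,v\ge0$ and passing on
an unpaired value as $u=u_+$. Each of these layers needs at most $2d$ units per
$z$, with weights in $\{0,\pm1\}$. The last hidden layer holds $K$ copies of
the outer positive part in \eqref{eq:net}, each with output weights
$\T_0(z)\in[0,1]^d$. All biases are $0$, $\pm z_s$, or $h$, and the width is at
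most $(2d\vee K)(K+1)^d\le d(K+1)^{d+1}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm}.}
Take $K=\lceil\tn^{1/d}\rceil$. The network of Lemma~\ref{lem:net} belongs to
$\Phi$. Lemma~\ref{lem:reduce} and the triangle inequality for $W_2$ give
\[
\|\widehat\T-\T_0\|_{L^2(P)}
\le\sqrt d\,\lambda h+(2\lambda^2+\Lambda+\lambda)W_2(P_n,P)
+2\lambda^2W_2(P'_m,P).
\]
Both $P_n$ and $P'_m$ are empirical measures of at least $\tn$ independent
draws from $P$. Squaring and applying Lemma~\ref{lem:match} to each, we obtain
\[
\E\|\widehat\T-\T_0\|_{L^2(P)}^2\le c'\Bigl(h^2+\frac{R_h}{\tn}\Bigr),
\]
with $c'$ depending only on $d,\gamma,\lambda,\Lambda$. Now $R_h=1$ for $d=1$,
$R_h=1+\log K$ for $d=2$, and $R_h\le2K^{d-2}$ for $d\ge3$. Since
$\tn^{1/d}\le K\le2\tn^{1/d}$, the right-hand side is at most $c\,\kappa_{\tn}$
in each case. \qed

\end{document}
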